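# On the number of copositive matrices needed to determine the zeros and the minimal face of a matrix set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies common zeros of sets of copositive $p\times p$ matrices. We ask how many members of such a set are needed to show that it has no common zero, that is, to certify the Slater condition. We prove that in the worst case this number is $\binom p2-\Theta(p\log\log p)$. We also find two related numbers exactly. For $p\ge3$, the zeros of a set are determined by $\binom p2$ of its members, and the minimal face containing the set is determined by $\binom p2+1$ of them. Neither number can be reduced. As a consequence, we estimate how many vectors are needed to represent a face of the copositive cone.

## 1 Introduction

Copositive Programming (CoP) is optimization over the cone $\mathcal{COP}^p$ of symmetric $p\times p$ matrices whose quadratic forms are non-negative on $\mathbb R^p_+$. As elsewhere in conic optimization, its standard optimality and duality theorems require the Slater condition. When this condition fails, the problem has to be regularized, and one needs to know the minimal face of the cone containing the feasible matrices.

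Kostyukova and Tchemisova [8] approach this task through the set $T_0(Q)$ of *zeros of a matrix set* $Q\subset\mathcal{COP}^p$, the counterpart of the immobile indices of semi-infinite programming. A closed convex set $Q$ satisfies the Slater condition exactly when $T_0(Q)=\emptyset$. In general, its minimal face is described in terms of the minimal zeros of $Q$. The description rests on a *minimally active element* of $Q$. In [8] this element is assembled from matrices of $Q$ chosen separately for the minimal zeros and for their pairs, of which there may be very many.

This raises the question of how many matrices of $Q$ are really needed. Let $h(p)$, $z(p)$, and $f(p)$ be the least integers with the following properties:

- every $Q\subset\mathcal{COP}^p$ without zeros contains at most $h(p)$ matrices without a common zero;
- every $Q\subset\mathcal{COP}^p$ contains a subset of at most $z(p)$ matrices with the same zeros as $Q$;
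- every $Q\subset\mathcal{COP}^p$ contains a subset of at most $f(p)$ matrices with the same minimal face as $Q$.

Thus $h(p)$ is the Helly number of the zero sets of copositive matrices. Whenever a sum of copositive matrices is strictly copositive, at most $h(p)$ of the summands already have a strictly copositive sum.

Passing to a basis of ${\rm span}\,Q$ gives $h(p)\le z(p)\le f(p)\le p(p+1)/2$. This is the classical bound for zeros of arbitrary quadratic forms (see [4]), and we know of no better one in the literature for copositive forms. For positive semidefinite matrices, $p$ members suffice, because chains of kernels are short. No such argument is available here, since Nishijima [10] showed that $\mathcal{COP}^p$ has a chain of faces of all dimensions.

The aims of the paper are:

- to prove that
$$\binom p2-4p\lceil\log_2\log_2p\rceil\ \le\ h(p)\ \le\ \binom p2-(1-o(1))\,p\log_2\log_2p;\tag{1}$$
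- to prove that $f(p)=\binom p2+1$, and that this is also the largest dimension of a polyhedral linear section of $\mathcal{COP}^p$;
- to estimate the number of vectors needed in the representation of faces obtained in [8];
- to prove that $z(p)=\binom p2$ for $p\ge3$.

The closest earlier constructions come from the study of the maximal cp-rank, which is bounded from below by means of copositive matrices with finitely many zeros. Bomze, Schachinger, and Ullrich [2] obtained the lower bound $p^2/2-O(p^{3/2})$. Schachinger [12] reduced the error term to $O(p\log\log p)$, and Lavi [9] recently reduced it to $O(p)$. Our lower bound also starts from a matrix with many zeros, but each zero must now have a pair of indices of its own. The upper bound in (1) shows that for $h(p)$, unlike for the cp-rank, the factor $\log\log p$ cannot be removed. Polyhedral sections of the semidefinite cone were studied by Ramana [11] and by Bhardwaj, Rostalski, and Sanyal [1]. We adapt their idea of attaching a common kernel vector to each facet.

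The material is arranged as follows. Section 2 contains notation and auxiliary statements. The two estimates in (1) are proved in sections 3 and 4. Section 5 deals with minimal faces, polyhedral sections, and representations of faces. In section 6 we compute $z(p)$, and section 7 gives some conclusions.

## 2 Notation, basic definitions, and auxiliary results

Let $p\ge2$, $P:=\{1,\dots,p\}$, and $p_*:=p(p+1)/2$. The space $\mathcal S(p)$ of symmetric matrices carries the trace inner product. We write $e_k$ for the unit vectors, $\mathbf e$ for a vector of ones, and $|\cdot|$ for the Euclidean norm or the cardinality. For $a\ne b$, put $E_{ab}:=e_ae_b^\top+e_be_a^\top$. The principal submatrix of $D$ on $S\subset P$ is $D[S]$.

Following [8], put
$$T:=\{t\in\mathbb R^p_+:\mathbf e^\top t=1\},\qquad T_0(Q):=\{t\in T:\ t^\top Dt=0\ \ \forall D\in Q\}.$$
The support of $t$ is $P_+(t):=\{k:t_k>0\}$. A zero is *minimal* if no zero has a strictly smaller support. The minimal face of $\mathcal{COP}^p$ containing $Q$ is denoted by ${\rm face}(Q)$. Recall that a copositive matrix $D$ belongs to ${\rm face}(A)$ if and only if $A-\varepsilon D$ is copositive for some $\varepsilon>0$.

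For vectors $V=\{t(i)\in T,\ i\in I\}$ and sets $\mathcal L=\{L(i),\ i\in I\}$, where $I$ is finite and $P_+(t(i))\subset L(i)\subset P$, define
$$\mathcal K(V,\mathcal L):=\{D\in\mathcal{COP}^p:\ (Dt(i))_k=0\ \ \forall k\in L(i),\ \forall i\in I\}.\tag{2}$$

**Proposition 1** ([8, Proposition 2, Corollaries 2 and 3]; see also [5]). *The faces of $\mathcal{COP}^p$ are exactly the cones (2). For $A\in\mathcal{COP}^p$, the cone ${\rm face}(A)$ consists of the copositive matrices $D$ such that $(D\tau)_k=0$ whenever $\tau$ is a minimal zero of $A$ and $(A\tau)_k=0$.*

The next lemma is well known (see e.g. [7]).

**Lemma 1.** *Let $t$ be a zero of $D\in\mathcal{COP}^p$ with support $S$. Then $Dt\ge0$, $(Dt)_k=0$ for $k\in S$, and $D[S]$ is positive semidefinite. If $t$ is minimal, then $D[S']$ is positive definite for every non-empty proper subset $S'$ of $S$.*

**Proof.** The first three statements are the first- and second-order conditions for a minimum over $\mathbb R^p_+$. If $D[S]$ had a kernel vector not proportional to $t$, moving from $t$ along it would give a zero with a smaller support. Hence for a minimal zero the kernel of $D[S]$ is spanned by a positive vector, which proves the last statement. ∎

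**Lemma 2.** *Let $D\in\mathcal{COP}^p$, $H\subset P$, and let $a,b,c\in P\setminus H$ be distinct. Suppose that $D[H\cup\{a\}]$ is positive definite and that $D$ has zeros with supports $H\cup\{a,b\}$ and $H\cup\{a,c\}$. Then $D$ has no zero with support $H\cup\{b,c\}$. If $H=\emptyset$, then $D_{bb},D_{cc},D_{bc}>0$.*

**Proof.** Let $M$ be the Schur complement of $D[H]$ in $D[H\cup\{a,b,c\}]$, with $M=D[\{a,b,c\}]$ if $H=\emptyset$. Then $M_{aa}>0$. Let $u$ be a zero with support $H\cup\{a,b\}$. Since $Du$ vanishes on $H$, its components $a,b,c$ form the vector $M(u_a,u_b,0)^\top$. By Lemma 1,
$$M_{aa}u_a+M_{ab}u_b=0,\qquad M_{ab}u_a+M_{bb}u_b=0,\qquad M_{ac}u_a+M_{bc}u_b\ge0.$$
Hence $M_{ab}<0<M_{bb}$. In the same way $M_{ac}<0<M_{cc}$, and the third relation then gives $M_{bc}>0$. A zero $w$ with support $H\cup\{b,c\}$ would satisfy $M_{bb}w_b+M_{bc}w_c=0$, which is impossible. ∎

**Definition 1.** Copositive matrices $A(1),\dots,A(m)$ form an *irredundant family* if there are vectors $t(1),\dots,t(m)\in T$, called *witnesses*, such that
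$$t(i)^\top A(j)t(i)=0\iff i\ne j.\tag{3}$$
An irredundant family without a common zero is called *critical*.

Taking inclusion-minimal subsets of $Q$, we see that $z(p)$ is the largest size of an irredundant family and $h(p)$ is the largest size of a critical one. In abstract convexity, a system of type (3) is called a comatching (see e.g. [3]).

Given an irredundant family with witnesses, denote
$$S_i:=P_+(t(i)),\qquad S_i^*:=\{k\in S_i:(A(i)t(i))_k\ne0\},\qquad S_i^\circ:=S_i\setminus S_i^*,$$
$$W_k:={\rm span}\{t(i):k\in S_i^\circ\},\qquad d_k:=\dim W_k,\qquad \ell:=p_*-m.$$
By (3), every $S_i^*$ is non-empty, the matrices $A(i)$ are linearly independent, and so are the matrices $t(i)t(i)^\top$. For $K\subset P$, let $\pi_K$ be the projection that deletes the coordinates in $K$.

**Lemma 3.** *For an irredundant family, the following statements hold.*

*(i) For each $k$, the vectors $t(i)$ with $k\in S_i^*$ are linearly independent.*

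*(ii) For each $k$, there are at most $d_k^2$ indices $i$ with $k\in S_i^\circ$.*

*(iii) $\sum_{k\in P}d_k\le2\ell$.*

*(iv) $\sum_{k\in K}\dim\pi_K(W_k)\le\ell$ for every $K\subset P$.*

**Proof.** By Lemma 1,
$$(A(j)t(i))_k=0\qquad\forall k\in S_i,\ \forall j\ne i.\tag{4}$$
So for $k\in S_j^*$ the functional $x\mapsto(A(j)x)_k$ is non-zero at $t(j)$ and vanishes at the other vectors in (i). This proves (i). Statement (ii) holds because the independent matrices $t(i)t(i)^\top$ with $t(i)\in W_k$ lie in a space of dimension $d_k(d_k+1)/2\le d_k^2$.

Let $\mathcal Y$ be the orthogonal complement of ${\rm span}\{A(1),\dots,A(m)\}$, so that $\dim\mathcal Y=\ell$. By (4) and the definition of $S_i^\circ$,
$$e_kv^\top+ve_k^\top\in\mathcal Y\qquad\forall v\in W_k,\ \forall k\in P.\tag{5}$$
In each $W_k$ choose a basis whose vectors have their first non-zero components in distinct positions. If this position for $v$ is $l$, the quadratic form of the matrix (5) has the lexicographically leading monomial $x_kx_l$. Each monomial arises from at most two pairs $(k,v)$, and forms with distinct leading monomials are independent. This gives (iii).

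For $k\in K$, the block $K\times(P\setminus K)$ of the matrix (5) has $\pi_K(v)$ in row $k$ and zeros elsewhere. These blocks span a space of dimension $\sum_{k\in K}\dim\pi_K(W_k)$, which gives (iv). ∎

Finally, we need the classical Ramsey argument for triangles in its version for local colorings [6].

**Lemma 4.** *Suppose that the edges of a complete graph are colored so that at most $r$ colors occur at each vertex and no triangle is monochromatic. Then the graph has at most $(r+1)^r$ vertices.*

**Proof.** This is clear for $r=0$. For $r\ge1$, fix a vertex and consider its neighbors along the edges of one color. That color occurs at each of them but on no edge between them. By induction there are at most $r^{r-1}$ such neighbors. Hence there are at most $1+r^r\le(r+1)^r$ vertices. ∎

## 3 Construction of large critical families

We construct a copositive matrix whose zeros correspond to the pairs of elements of an index set $B$. Only $O(\log\log p)$ indices lie outside $B$. As in Szekeres' construction of point sets without large angles [13], we use rapidly decreasing scales to detect the first position at which two binary words differ.

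**Proposition 2.** *Let $q\ge1$, $2\le n\le2^{2^q}$, and $p=n+4q$. There exist $A\in\mathcal{COP}^p$ and $B\subset P$ with $|B|=n$ such that:*

*(i) every zero $t$ of $A$ has exactly two positive components in $B$, and $(At)_c>0$ for all other $c\in B$;*

*(ii) for any distinct $a,b\in B$, there is a zero $t$ of $A$ with $P_+(t)\cap B=\{a,b\}$.*

**Proof.** **Step 1.** Put $r:=2^q$. List all elements of $\{0,1\}^q$ as $(s_1(\nu),\dots,s_q(\nu))$, $\nu=1,\dots,r$. Identify $B$ with a set of $n$ words $a=(a_1,\dots,a_r)\in\{0,1\}^r$. For $a\ne b$, let $\nu(a,b)$ be the first position at which these words differ.

For $j=1,\dots,q$ and $\sigma\in\{0,1\}$, define
$$\theta_{j\sigma}(a):=2\sum_{\nu:\ s_j(\nu)\ne\sigma}a_\nu3^{-\nu}\in[0,1).$$
Let $U_{j\sigma}$ be the non-negative $2\times n$ matrix with columns $(\cos\theta_{j\sigma}(a),\sin\theta_{j\sigma}(a))^\top$, $a\in B$. For $\mu=1,\dots,r$, put
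$$G^\mu:=\sum_{j=1}^qU_{j,s_j(\mu)}^\top U_{j,s_j(\mu)},\qquad\text{so that}\qquad G^\mu_{ab}=\sum_{j=1}^q\cos\bigl(\theta_{j,s_j(\mu)}(a)-\theta_{j,s_j(\mu)}(b)\bigr).$$

Let $a\ne b$ and $\nu=\nu(a,b)$. We have $2\sum_{\nu<\mu\le r}3^{-\mu}<3^{-\nu}$. Therefore $|\theta_{j\sigma}(a)-\theta_{j\sigma}(b)|$ is less than $3^{-\nu}$ for $\sigma=s_j(\nu)$, and lies in $(3^{-\nu},1)$ for the other value of $\sigma$. It follows that $\mu=\nu$ is the unique maximizer of $G^\mu_{ab}$. Choose $\delta>0$ such that
$$G_{ab}^{\nu(a,b)}\ge G^\mu_{ab}+3\delta\qquad\forall a\ne b,\ \forall\mu\ne\nu(a,b).$$

Define $C\in\mathcal S(n)$ by $C_{aa}:=q+\delta$ and $C_{ab}:=G^{\nu(a,b)}_{ab}-\delta$. The matrix $C-G^\mu$ has diagonal entries $\delta$. Its entries equal $-\delta$ at the pairs with $\nu(a,b)=\mu$ and are at least $2\delta$ at the remaining pairs. Setting $\chi^\mu:=((-1)^{a_\mu},\ a\in B)$, we obtain
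$$C-G^\mu=\delta\chi^\mu(\chi^\mu)^\top+N^\mu,\tag{6}$$
where $N^\mu$ is entrywise non-negative and $N^\mu_{ab}\ge\delta$ for all $a\neq b$ with $\nu(a,b)\ne\mu$.

**Step 2.** Let $A$ be the matrix of the following quadratic form in the variables $x\in\mathbb R^B$ and $y_{j\sigma}\in\mathbb R^2$:
$$\Phi(x,y):=x^\top Cx+\sum_{j=1}^q\Bigl[|y_{j0}|^2+|y_{j1}|^2+2(\mathbf e^\top y_{j0})(\mathbf e^\top y_{j1})-2y_{j0}^\top U_{j0}x-2y_{j1}^\top U_{j1}x\Bigr].$$
Let $x,y\ge0$. Since all bit strings were listed, there is a $\mu$ such that
$$\rho_j:=|U_{j,s_j(\mu)}x|=\max_\sigma|U_{j\sigma}x|\qquad\forall j.$$
Put $\eta_j:=|y_{j0}|+|y_{j1}|$. As $\mathbf e^\top y_{j\sigma}\ge|y_{j\sigma}|$, the $j$-th bracket is at least $\eta_j^2-2\eta_j\rho_j\ge-\rho_j^2$. Hence, by (6),
$$\Phi(x,y)\ge x^\top(C-G^\mu)x=\delta(x^\top\chi^\mu)^2+x^\top N^\mu x\ge0,\tag{7}$$
and $A$ is copositive.

To prove (ii), take $x=e_a+e_b$ and $\mu=\nu(a,b)$. Put $y_{j\sigma}=U_{j\sigma}x\ge0$ for $\sigma=s_j(\mu)$ and $y_{j\sigma}=0$ otherwise. Then $\Phi(x,y)=x^\top(C-G^\mu)x=0$, and it remains to normalize $(x,y)$.

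**Step 3.** Let $t=(x,y)$ be a zero of $A$. Since $\Phi(0,y)\ge|y|^2$, we have $x\ne0$. By (7), $x^\top\chi^\mu=0$ for some $\mu$, so $x$ has two positive components $x_a$ and $x_b$.

Take $c\in B\setminus\{a,b\}$. For every $\mu$, two of the words $a,b,c$ agree at position $\mu$, and the corresponding entry of $N^\mu$ is at least $\delta$. Applying (7) to $t+\gamma e_c$ with $\gamma>0$, we get
$$2\gamma(At)_c+\gamma^2A_{cc}\ge2\delta\min\{x_ax_b,\ \gamma x_a,\ \gamma x_b\}.$$
Dividing by $\gamma$ and letting $\gamma\to0$ gives $(At)_c>0$. Then $x_c=0$ by Lemma 1, and (i) is proved. ∎

**Theorem 1.** *For $p\ge3$, we have $h(p)\ge\binom p2-4p\lceil\log_2\log_2p\rceil$.*

**Proof.** Put $q:=\lceil\log_2\log_2p\rceil$ and $n:=p-4q$. If $n<2$, the bound is negative. Otherwise, take the matrix $A$ of Proposition 2 together with all $E_{ab}$, $\{a,b\}\subset B$.

A common zero of the matrices $E_{ab}$ has at most one positive component in $B$, so it is not a zero of $A$. Any $e_a$ with $a\in B$ is a witness for $A$, and the zeros from (ii) are witnesses for the matrices $E_{ab}$. Thus the family is critical, and its size is $\binom{p-4q}2+1\ge\binom p2-4qp$. ∎

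## 4 On the largest size of a critical family

We now show that every very large critical family resembles the one above. Almost all supports of its witnesses consist of a pair of ordinary indices and a set of auxiliary ones. We regard this set as the color of the pair. Lemma 2 forbids monochromatic triangles, and this forces the auxiliary indices to be numerous.

**Theorem 2.** *As $p\to\infty$, we have $h(p)\le\binom p2-(1-o(1))\,p\log_2\log_2p$.*

**Proof.** Consider a critical family of size $m=h(p)$. As the witness $t(i)$, choose a minimal zero of the matrix
$$\bar A(i):=\sum_{j\ne i}A(j).$$
Relations (3) hold because the family has no common zero.

Put $\lambda:=\log_2\log_2p$ and $\beta:=\lambda p^{3/2}$. Since $m=\binom p2+p-\ell$, we have to prove that $\ell\ge(1-o(1))\lambda p$. We may therefore assume that $\ell\le\lambda p$. In particular, $m\ge p^2/2-\beta$.

**Step 1: an almost complete colored graph.** Let
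$$K:=\{k\in P:d_k>\sqrt p\},\qquad R:=P\setminus K.$$
By Lemma 3(iii), $|K|\le2\lambda\sqrt p$. Call $i$ *regular* if $S_i^\circ\subset K$ and $S_i^*\subset R$. By Lemma 3(i)–(iii), the number of non-regular indices is at most
$$\sum_{k\in R}d_k^2+p|K|\le2\ell\sqrt p+p|K|\le4\beta.$$

Let $m_1$, $m_2$, and $m_3$ count the regular indices with $|S_i^*|=1$, $|S_i^*|=2$, and $|S_i^*|\ge3$. For fixed $a\in R$, the regular witnesses with $S_i^*=\{a\}$ are independent and supported in $K\cup\{a\}$. Hence $m_1\le p(|K|+1)\le3\beta$, and $m_2+m_3\ge p^2/2-8\beta$. Lemma 3(i) also gives $2m_2+3m_3\le\sum_i|S_i^*|\le p^2$. Consequently,
$$m_2\ge3(m_2+m_3)-p^2\ge p^2/2-24\beta.$$

Let $\Gamma$ be the simple graph on $R$ whose edges are the two-element sets $S_i^*$ with $i$ regular. The witnesses counted by $m_2$ with $a\in S_i^*$ are independent. They are supported on $K$, the vertex $a$, and its neighbors, so there are at most $\deg a+|K|+1$ of them. Summing over $a$ gives $2m_2\le2|E(\Gamma)|+3\beta$. Thus all but $O(\beta)$ pairs of elements of $R$ are edges of $\Gamma$.

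For each edge $ab$, fix one regular index $i$ with $S_i^*=\{a,b\}$ and call it the *label* of the edge. The set $H:=S_i^\circ\subset K$ is the *color* of the edge. The corresponding witness has support $H\cup\{a,b\}$.

**Step 2: the cost of the colors.** For $k\in K$, let $\Gamma_k$ be the graph formed by the edges whose color contains $k$. If $i$ labels such an edge, then $\pi_K(t(i))$ belongs to $\pi_K(W_k)$ and has this edge as its support. Vectors whose supports are the edges of a forest are independent, as one sees by removing leaves. Taking spanning forests and using Lemma 3(iv), we obtain
$$\sum_{k\in K}\ \sum_X(|X|-1)\le\ell,\tag{8}$$
where $X$ runs over the vertex sets of the components of $\Gamma_k$.

Call a component *small* if $|X|\le\sqrt p$, and *large* otherwise. A small component has at most $\sqrt p\,(|X|-1)$ edges. Delete from $\Gamma$ all edges that lie in a small component of some $\Gamma_k$. By (8), at most $\beta$ edges are deleted.

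Let $N(a)$ be the set of those $k\in K$ for which $a$ lies in a large component of the original graph $\Gamma_k$. The color of every remaining edge at $a$ is a subset of $N(a)$. Moreover, (8) gives
$$(1-p^{-1/2})\sum_{a\in R}|N(a)|\le\ell.\tag{9}$$

**Step 3: exclusion of monochromatic triangles.** Fix $\varepsilon\in(0,1)$ and put
$$R':=\{a\in R:|N(a)|\le(1-\varepsilon)\lambda\},\qquad r:=\lfloor(\log_2p)^{1-\varepsilon}\rfloor.$$
At most $r$ colors occur on the remaining edges at a vertex $a\in R'$. For each such color $H$, take an edge of this color at $a$, and let $i$ be its label.

By Lemma 1, the matrices $A(j)[H\cup\{a\}]$, $j\ne i$, are positive semidefinite. Their sum is positive definite, because $t(i)$ is a minimal zero of $\bar A(i)$ and $H\cup\{a\}$ is a proper subset of its support. Choose summands one at a time so that the common kernel decreases. This produces a set $J(a,H)$ of at most $|H|+1\le\lambda+1$ indices such that the copositive matrix
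$$D(a,H):=\sum_{j\in J(a,H)}A(j)$$
has a positive definite submatrix on $H\cup\{a\}$.

Delete all edges whose labels belong to one of the sets $J(a,H)$. Distinct edges have distinct labels, so at most $pr(\lambda+1)=O(\beta)$ edges are deleted.

Suppose that the remaining graph has a triangle $a,b,c\in R'$ whose edges all have color $H$. None of the three labels belongs to $J(a,H)$. By (3), the three witnesses are then zeros of $D(a,H)$, which contradicts Lemma 2. So there is no monochromatic triangle in $R'$.

**Step 4: counting.** By Lemma 4, every clique of the remaining graph on $R'$ has at most $(r+1)^r=p^{o(1)}$ vertices. By Turán's theorem, a graph with $n$ vertices and $g$ non-adjacent pairs has a clique of size at least $n^2/(n+2g)$. In our case $g=O(\beta)$, and therefore
$$|R'|^2\le p^{o(1)}\cdot O(\beta)=p^{3/2+o(1)}.$$
Hence $|R\setminus R'|=(1-o(1))p$, and (9) yields $\ell\ge(1-o(1))(1-\varepsilon)\lambda p$. Since $\varepsilon$ was arbitrary, the theorem is proved. ∎

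Theorems 1 and 2 together give (1).

## 5 Minimal faces and polyhedral sections of the cone $\mathcal{COP}^p$

The numbers $f(p)$ and $z(p)$ are governed by the following dimension count.

**Lemma 5.** *Let $\mathcal V\subset\mathcal S(p)$ be a subspace, and let $\varphi_i$, $i\in I$, be linear functionals on $\mathcal V$ whose common kernel is $\{0\}$. Suppose that for each $i$ there are a vector $t(i)\in T$ with support $S_i$, an index $k(i)\in P$, and a vector $w(i)$ with $w_{k(i)}(i)\ne0$, such that*
$$(Dt(i))_k=w_k(i)\varphi_i(D)\qquad\forall D\in\mathcal V,\ \forall k\in L_i:=S_i\cup\{k(i)\}.\tag{10}$$
*Let $\Gamma$ be the graph on $P$ in which two indices are adjacent if they lie in a common set $L_i$. Put*
$$\mathcal V_0:=\{D\in\mathcal V:D_{kl}=0\ \ \forall kl\in E(\Gamma)\},\qquad r:=\dim\mathcal V_0.$$
*Then there are $r$ pairwise non-adjacent indices $a$ for which the functionals $D\mapsto D_{aa}$ are independent on $\mathcal V_0$, and*
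$$\dim\mathcal V\le r+|E(\Gamma)|\le r+\binom p2-\binom r2\le\binom p2+1.\tag{11}$$

**Proof.** For $D\in\mathcal V_0$, relations (10) become
$$D_{kk}t_k(i)=w_k(i)\varphi_i(D)\qquad\forall k\in L_i.\tag{12}$$
Taking $k=k(i)$, we see that a matrix of $\mathcal V_0$ with zero diagonal is annihilated by all $\varphi_i$ and hence is zero. So some $r$ diagonal entries are independent functionals on $\mathcal V_0$.

Adjacent indices give dependent functionals. Indeed, if $k,l\in S_i$, then by (12) both $D_{kk}$ and $D_{ll}$ are multiples of $\varphi_i$ on $\mathcal V_0$. If $k=k(i)\notin S_i$ and $l\in S_i$, then (12) shows first that $\varphi_i$ vanishes on $\mathcal V_0$, and then that $D_{ll}$ does. Thus the chosen $r$ indices are pairwise non-adjacent, and (11) follows. ∎

**Theorem 3.** *The largest dimension of a polyhedral cone of the form $\mathcal V\cap\mathcal{COP}^p$, where $\mathcal V$ is a subspace of $\mathcal S(p)$, equals $\binom p2+1$. Moreover, $f(p)=\binom p2+1$.*

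**Proof.** The face $\{D\in\mathcal{COP}^p:D_{kk}=0\ \forall k\ge2\}$ is the simplicial cone generated by $e_1e_1^\top$ and all $E_{ab}$. Any proper subset of these generators lies in a smaller face. This gives both lower bounds.

Let $\mathcal C=\mathcal V\cap\mathcal{COP}^p$ be polyhedral. We may assume that $\mathcal C$ spans $\mathcal V$. Let $F_i$ be its facets, and let $\varphi_i\ge0$ be the corresponding inequalities. Since $\mathcal C$ is pointed, the common kernel of the functionals $\varphi_i$ is $\{0\}$.

Fix $i$, and take $A\in{\rm relint}\,F_i$ and $A'\in\mathcal C$ with $\varphi_i(A')=1$. Then $F_i\subset{\rm face}(A)$. On the other hand, $A'\notin{\rm face}(A)$, because $A-\varepsilon A'\in\mathcal V\setminus\mathcal C$ for all $\varepsilon>0$. By Proposition 1, there are a minimal zero $t(i)$ of $A$ and an index $k(i)$ with
$$(At(i))_{k(i)}=0\ne(A't(i))_{k(i)}.$$
For $k\in P_+(t(i))\cup\{k(i)\}$, the functional $D\mapsto(Dt(i))_k$ vanishes on $F_i$, so it is a multiple of $\varphi_i$. Thus (10) holds with $w(i)=A't(i)$, and Lemma 5 gives $\dim\mathcal C\le\binom p2+1$.

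Now let $\{A(1),\dots,A(m)\}$ be an inclusion-minimal finite subset of $Q$ with the same minimal face as $Q$. Then no $A(i)$ belongs to the minimal face containing the others. Suppose that $D=\sum_jc_jA(j)$ is copositive and some $c_i$ is negative. The equality
$$D+\sum_{c_j<0}|c_j|A(j)=\sum_{c_j>0}c_jA(j)$$
puts $A(i)$ in ${\rm face}(\{A(j):j\ne i\})$, a contradiction. So all copositive combinations have non-negative coefficients. Applied to $D=0$ with both signs, this also shows that the matrices $A(j)$ are independent. Their span therefore meets $\mathcal{COP}^p$ in a simplicial cone of dimension $m$, and $m\le\binom p2+1$. ∎

**Remark 1.** The mean of the matrices selected in the last part of the proof lies in the relative interior of ${\rm face}(Q)$. For a closed convex set $Q$, it is a minimally active element in the sense of [8]. The selection can be made from any set whose convex hull is $Q$.

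Theorem 3 and Proposition 2 also show how long the representation (2) has to be.

**Corollary 1.** *From any representation (2) of a face, one can keep at most $\binom p2+1$ pairs $(t(i),L(i))$ without changing the face. For $p\ge3$, there is a face every representation (2) of which has $|I|\ge\binom p2-4p\lceil\log_2\log_2p\rceil$.*

**Proof.** Let $\mathcal K_i$ be the face defined by the $i$-th pair alone. If no pair can be omitted, there are matrices $A(i)\notin\mathcal K_i$ that are copositive and belong to all $\mathcal K_j$ with $j\ne i$. No $A(i)$ lies in the minimal face containing the others, since that face is contained in $\mathcal K_i$. Hence $|I|\le f(p)$.

For the second statement, take $q$ and $n$ as in Theorem 1. We may assume that $n\ge2$. Let $A$ be the matrix of Proposition 2, and suppose that ${\rm face}(A)=\mathcal K(V,\mathcal L)$. Each $t(i)$ is a zero of $A$, so $|L(i)\cap B|=2$ by Proposition 2(i). By Proposition 2(ii), $E_{ab}\notin{\rm face}(A)$ for distinct $a,b\in B$. Hence $(E_{ab}t(i))_k\ne0$ for some $i$ and some $k\in L(i)$, which forces $\{a,b\}\subset L(i)$. Therefore $|I|\ge\binom n2\ge\binom p2-4qp$. ∎

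## 6 On the number of matrices that determine the set of zeros

For an irredundant family, let $\mathcal V$ be its span, and put $\varphi_i(\sum_jc_jA(j)):=c_i$ and $w(i):=A(i)t(i)$. By (4), Lemma 5 applies with any $k(i)\in S_i^*$, and $L_i=S_i$. In particular, $z(p)\le\binom p2+1$. We show that for $p\ge3$ the equality is impossible.

**Theorem 4.** *For $p\ge3$, we have $z(p)=\binom p2$.*

**Proof.** The matrices $E_{ab}$ with the witnesses $(e_a+e_b)/2$ give $z(p)\ge\binom p2$.

Suppose that there is an irredundant family of size $m=\binom p2+1$. Then all inequalities in (11) are equalities, and $r\in\{1,2\}$. Let $a$ be one of the $r$ indices provided by Lemma 5, and put $I_a:=\{i:a\in S_i\}$. By (12), $w_a(i)\ne0$ for $i\in I_a$. So the vectors $t(i)$, $i\in I_a$, are independent by Lemma 3(i).

**Step 1.** We prove that $|I_a|\le p-1$. If $r=2$, all these vectors vanish at the second chosen index, and the claim follows.

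Let $r=1$, and suppose that these vectors form a basis of $\mathbb R^p$. The graph $\Gamma$ is complete, and $\mathcal V_0$ is spanned by a diagonal matrix $\Lambda$ with $\Lambda_{aa}\ne0$. Since $m-1=\binom p2$, the off-diagonal entries of a matrix of $\mathcal V$ can be prescribed arbitrarily. Hence a matrix of $\mathcal V^\perp$ is determined by its diagonal, and this diagonal is orthogonal to that of $\Lambda$. For each $b\ne a$, the matrices of $\mathcal V^\perp$ with diagonal supported in $\{a,b\}$ therefore form a space of dimension at most one.

If $a,b\in S_i$, then by (10) this space contains the non-zero matrix
$$v(i)t(i)^\top+t(i)v(i)^\top,\qquad v(i):=w_a(i)e_b-w_b(i)e_a.$$
If also $a,b\in S_j$ with $j\ne i$, the products $(v(i)^\top x)(t(i)^\top x)$ and $(v(j)^\top x)(t(j)^\top x)$ are proportional. The vectors $t(i)$ and $t(j)$ are not proportional. By unique factorization, $t(i)$ is then proportional to $v(j)$, and $S_i=\{a,b\}$.

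Consequently, if $S_i$ contained three indices $a,b,c$, then $t(i)$ would be the only basis vector with a non-zero component at $b$ or at $c$. This is impossible. So $|S_i|\le2$ for $i\in I_a$, and for each $b\ne a$ we can choose $i(b)\in I_a$ with $S_{i(b)}=\{a,b\}$.

Let $j$ be the remaining element of $I_a$ and $D:=A(j)$. Row $a$ of $D$ is non-zero, since $w_a(j)\ne0$. The equalities $(Dt(i(b)))_a=0$ then imply $D_{aa}>0$. By Lemma 2, all entries of $D[P\setminus\{a\}]$ are positive. So no witness is supported in $P\setminus\{a\}$, and $m=p<\binom p2+1$, a contradiction.

**Step 2.** The matrices $A(i)[P\setminus\{a\}]$, $i\notin I_a$, form an irredundant family. Hence $m\le p-1+z(p-1)$. By induction, it remains to exclude the case $p=3$, $m=4$.

Let $P=\{a,b,c\}$. Since $z(2)\le2$, we may assume that $I_a=\{1,2\}$ and that $t(3)$, $t(4)$ are supported in $\{b,c\}$. By Lemma 1, a copositive $2\times2$ matrix with two distinct zeros has zero diagonal. So the entries $bb$ and $cc$ of $A(1)$ and $A(2)$ vanish.

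A positive semidefinite matrix with at most one non-zero diagonal entry and with a positive kernel vector is zero. Hence $A(1)[S_2]=0$ and $A(2)[S_1]=0$. By (3), neither of the sets $S_1$, $S_2$ contains the other, so they are $\{a,b\}$ and $\{a,c\}$.

Each of the matrices $D=A(3),A(4)$ vanishes at $t(1)$, at $t(2)$, and at a vector supported in $\{b,c\}$. By Lemma 2, $D_{aa}=0$. As above, $D[S_1]$ and $D[S_2]$ are then zero. Thus both matrices are multiples of $E_{bc}$, which contradicts their independence. ∎

## 7 Conclusions

For a set of copositive $p\times p$ matrices with $p\ge3$, the worst-case number of members needed is

- $\binom p2+1$ to determine its minimal face;
- $\binom p2$ to determine its zeros;
- $\binom p2-\Theta(p\log\log p)$ to certify that it has no zeros.

The third number is smaller because of the triangle obstruction in Lemma 2. Proposition 2 shows that this obstruction accounts for the whole deficit, up to a constant factor.

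We have not determined that constant. By (1), the limit points of $\bigl(\binom p2-h(p)\bigr)/(p\log_2\log_2p)$ lie in $[1,4]$. We also do not know whether the term $p\log\log p$ in Corollary 1 is of the right order for the shortest representations of faces.
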